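\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\tT}{\widetilde{\Theta}}
\newcommand{\msp}{\textsf{MSP}}
\newcommand{\loc}{\textsf{Local}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{When Does Policy Sharing Pay in Multi-Agent Systems?\\
A Multilevel Algorithm and Minimax Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cooperating agents are often given policies with a {\it shared} part and a {\it personalized} part, in the hope that sharing saves samples. We determine, up to logarithmic factors, how many samples are needed to learn a {\it globally optimal} policy of this kind. There are $N\ge2$ agents with $A$ actions, $S_s$ shared states and $S_p$ personalized states, and $S=S_s+S_p$. Their local dynamics and rewards are unknown and may differ arbitrarily. The minimax total number of episodes for accuracy $\epsilon$ is
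$$\tT\big((S_sS+NS_p)A/\epsilon^2\big).$$
The upper bound has no heterogeneity term, coverage assumption or burn-in cost, and the agents exchange information once. If the output need only match the value of the best partially personalized policy, the answer is $\tT((\min\{N,S_s\}S_s+NS_p)A/\epsilon^2)$. The second lower bound holds even when the agents' individually optimal policies agree on all shared states. Thus, in the worst case, sharing saves nothing until the number of agents reaches the size of the shared part. Beyond that point, the total cost of learning the shared part stops growing with $N$.
\end{abstract}

\section{Introduction}

We consider cooperative multi-agent reinforcement learning with {\it partially personalized} policies. One part of the policy is common to all agents, and each agent chooses the rest for itself. Zeng, Chen, Garcia and Hong \cite{zeng} proposed a coordinated actor-critic method for such policies, motivated by the fact that the shared part can be trained on everyone's data. They showed that $\mathcal O(\epsilon^{-5/2})$ samples give an $\epsilon$-stationary point, up to approximation and sampling errors.

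That rate is the same with and without sharing, and a stationary point can be far from optimal. So two basic questions remain. How many samples does it take to find the {\it best} partially personalized policy? When does sharing reduce this number?

{\bf Related Works.}
Analyses of decentralized actor-critic methods \cite{zhang18,chen22,zeng} mainly concern stationarity. In federated reinforcement learning, linear speedup to the optimum is known when all agents face the same environment \cite{khod,woo}. For different environments, typical guarantees either contain an error that grows with the heterogeneity \cite{jin22} or concern stationary points \cite{wang24}. A federated actor-critic method with a shared representation and personalized heads is studied in \cite{wang26}.

A second line of work seeks one policy for many environments. Exact optimization is NP-hard even when the models are known \cite{steimle}. In large state spaces, a common optimal policy does not ensure efficient generalization \cite{malik}. The closest upper bound that we know is that of Ye et al.\ \cite{ye}, who sample environments and learn in each one to accuracy $\epsilon$. This costs order $\epsilon^{-4}$ episodes.

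Our tools come from three sources. The first is reward-free exploration \cite{jin20,menard,li}. We use the inverse-count bonus of M\'enard et al.\ \cite{menard}, and we analyze it with the method of counting doubling profiles due to Zhang et al.\ \cite{zhang24}. The second is multilevel Monte Carlo \cite{giles,hu}. The third is moment matching, as used for estimating $\ell_1$ norms and distances \cite{cai,jiao}.

{\bf Our Contributions.}
We answer both questions for agents that have their own finite-state dynamics, as in federated and multi-task learning. We propose the Multilevel Share-then-Personalize (\msp) algorithm, prove that it finds the global optimum, and give matching lower bounds. For fully shared policies and $N\ge2$, the total numbers of episodes are as follows, up to logarithmic factors. The last two rows are new to our knowledge.
\begin{center}
\begin{tabular}{ll}
\hline
Problem & Episodes\\ \hline
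Solve $N$ identical environments & $SA/\epsilon^2$\\
Solve $N$ unrelated environments & $NSA/\epsilon^2$\\
Solve $N$ environments that have a common optimal policy & $\min\{N,S\}\,SA/\epsilon^2$\\
Find the best shared policy for $N$ arbitrary environments & $S^2A/\epsilon^2$\\ \hline
\end{tabular}
\end{center}
The upper bound also covers parametrized shared policies and objectives that reward coordination.

Our model excludes transitions that depend on the joint action, which \cite{zeng} allows. Global optimality requires some restriction on the coupling. Otherwise one personalized state suffices to hide all reward in a single joint action, and finding it takes $\Omega(A^N)$ trials.

\section{Preliminaries}

An episodic Markov decision process (MDP) has an ordered set of $S$ states, a first state $s_\circ$, and $A\ge2$ actions. We write $x=(s,a)$ for a state-action pair. Playing $x$ produces an observed {\it outcome} $o\sim P_x$ from a finite set. The outcome determines a reward $r(x,o)$ and a next state $s'(o)$. The next state either comes later than $s$ in the order or is the terminal symbol $\bot$. All functions of the state vanish at $\bot$.

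For a function $g$ of the outcome, $P_xg$ and $\Var_{P_x}g$ denote its mean and variance. For a function $f$ of the state, $P_xf$ is the mean of $f(s'(o))$. The expected total reward of a policy $\pi$ started at $s_\circ$ is $V^\pi$.

\begin{assumption}[Bounded Return]\label{as:ret}
Rewards are nonnegative, and their sum along every possible path from any state is at most $1$.
\end{assumption}

A finite-horizon problem has this form once the time step is included in the state. The same holds for a truncated and normalized discounted problem. The horizon enters our bounds only through $S$. The letters $C,c$ denote positive absolute constants whose values may change from line to line.

\section{The Proposed Multilevel Algorithm}

\subsection{The Proposed Formulation}

Agent $i\in\{1,\dots,N\}$ has an unknown kernel $P^i$. No relation between the kernels is assumed. A learner repeatedly selects an agent, which runs one episode from $s_\circ$ with any policy. The cost is the total number of episodes.

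The states are divided into $S_s$ shared states and $S_p$ personalized states. The shared parameter $\theta$ ranges over a finite set $\mathcal T$ with $\log|\mathcal T|\le d$. It specifies an action distribution $\pi_\theta(\cdot|s)$ at every shared state. For use in Corollary \ref{cor}, we let $\theta$ also specify a known reward function $r_\theta(x,o)$ satisfying Assumption \ref{as:ret} and a known offset $c(\theta)$. Writing $V_{i,\theta}^{\pi}$ for the value under $P^i$ and $r_\theta$, the problem is
\begin{align}
J^*:=\max_{\theta,\pi_1,\dots,\pi_N}\quad& c(\theta)+\frac1N\sum_{i=1}^NV_{i,\theta}^{\pi_i}\label{eq:prob}\\
{\rm s.t.}\quad&\pi_i(\cdot|s)=\pi_\theta(\cdot|s)\ \text{ for all $i$ and all shared $s$}.\nonumber
\end{align}
Let $F_i(\theta)$ be the largest value that agent $i$ can obtain subject to the constraint, and let $\bar F=\frac1N\sum_iF_i$. Then $J^*=\max_\theta\{c(\theta)+\bar F(\theta)\}$.

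In the {\it tabular case}, $r_\theta$ is the private reward recorded in the outcome, $c(\theta)=0$, and $\mathcal T$ consists of all deterministic choices at the shared states. Thus $d=S_s\log A$. Randomizing at shared states would not increase $J^*$, because the objective is affine in the action distribution at any one state.

\subsection{The Proposed Algorithm}

\noindent{\bf Local Models.}
Consider one agent. A {\it profile} $m=(m_x)$ assigns to each pair either $0$ or a power of two. Let $\widehat P^m_x$ be the empirical distribution of the first $m_x$ outcomes observed at $x$. Going backward through the states, define the uncertainty
\begin{equation}\label{eq:W}
W^m(x)=\min\Big\{1,\ \frac1{m_x}+\widehat P^m_xW^m\Big\},\qquad W^m(s)=\max_aW^m(s,a),
\end{equation}
where $W^m(x)=1$ if $m_x=0$. Call $x$ {\it cut} if $W^m(x)=1$. The model $\widetilde P^m$ ends the episode with zero reward at cut pairs, and it equals $\widehat P^m$ at the other pairs.

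Dynamic programming in $\widetilde P^m$, with reward $r_\theta$ and the constraint in \eqref{eq:prob}, gives an estimate $\widehat F^m(\theta)$ of $F_i(\theta)$. Given a reward $r$, let $\widehat V^m$ and $\widehat\pi^m$ be the unconstrained optimal value function and a deterministic greedy policy of $\widetilde P^m$.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 1: \loc$(r)$.} In episode $k=1,2,\dots$:
\begin{enumerate}
\item Round every visit count down to a power of two (or $0$) to obtain the profile $m^k$. Write $W_k,\widehat V_k,\widehat\pi_k$ for the corresponding objects.
\item With probability $1/2$, run the policy that maximizes $W_k(s,\cdot)$ at every state. Otherwise run $\widehat\pi_k$.
\end{enumerate}
\hrule\medskip

\noindent{\bf Sharing and Personalization.}
Uniform estimation of $\bar F$ calls for about $d/\epsilon^2$ sampled agents. Learning each of them to accuracy $\epsilon$ would be too expensive. We therefore learn many agents coarsely and correct the resulting bias with a few accurate runs. For a large absolute constant $C_0$, set
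$$\iota=C_0\log\frac{2NSA(d+1)}{\epsilon\delta},\quad
\Lambda=\Big\lceil\log_2\frac\iota\epsilon\Big\rceil,\quad
n_j=\lceil4^jSA\iota^4\rceil,\quad
K_j=\Big\lceil\frac{\iota^3(d+\iota)}{4^j\epsilon^2}\Big\rceil.$$
The {\it level-$j$ model} of a run of \loc\ is $\widetilde P^{m^k}$ for the first $k\le n_j$ with $W_k(s_\circ)\le4^{-j}$. Let $Y_j(\theta)$ be its estimate $\widehat F^{m^k}(\theta)$. All pairs are cut initially, so $Y_0=0$.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 2: \msp.}
\begin{enumerate}
\item For each $j=1,\dots,\Lambda$, create $K_j$ independent jobs. In each job, a uniformly random agent runs \loc$(0)$ afresh for $n_j$ episodes and reports its models of levels $j-1$ and $j$. If a required model does not exist, stop with an arbitrary feasible output.
\item Let $D_j(\theta)$ be the average of $Y_j(\theta)-Y_{j-1}(\theta)$ over these $K_j$ jobs. Choose
$$\widehat\theta\in\arg\max_{\theta\in\mathcal T}\Big\{c(\theta)+\sum_{j=1}^\Lambda D_j(\theta)\Big\}.$$
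\item If $S_p\ge1$, each agent runs \loc$(r_{\widehat\theta})$ on its {\it induced MDP} for $\lceil(S_p+1)A\iota^5/\epsilon^2\rceil$ episodes. It draws $\lceil\iota\rceil$ of the policies $\widehat\pi_k$ independently and uniformly, tests each for $\lceil\iota^2/\epsilon^2\rceil$ episodes, and keeps the empirically best one.
\end{enumerate}
\hrule\medskip

The states of the induced MDP are $s_\circ$ and the personalized states. One outcome is the whole segment of the episode up to the next personalized state or $\bot$, with $\pi_{\widehat\theta}$ used at shared states. Its reward is the sum along that segment. If $s_\circ$ is shared, every action there is implemented by following $\pi_{\widehat\theta}$. This MDP satisfies Assumption \ref{as:ret}, and its optimal value is $F_i(\widehat\theta)$.

Given a common random seed for assigning jobs, the only communication is the exchange of reports after step 1. It can go through a server or be flooded over a time-varying network.

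\section{Theoretical Results}

We first analyze a single agent. The uncertainty decreases at rate $SA/n$, with no lower-order term in $S^2$ or the horizon. This matters because most jobs in \msp\ last only $\tO(SA)$ episodes. The proof is in Appendix \ref{app:explore}.

\begin{proposition}\label{p:explore}
Suppose Assumption \ref{as:ret} holds. Let $n\ge SA$, $\delta\in(0,1)$ and $\ell=\log(2n/\delta)$. With probability at least $1-\delta$, \loc$(r)$ satisfies
$$\sum_{k=1}^nW_k(s_\circ)\le CSA\ell^3,\qquad
\sum_{k=1}^n\big(\widehat V_k(s_\circ)-V^{\widehat\pi_k}\big)\le C\big(\sqrt{nSA\ell^3}+SA\ell^3\big).$$
\end{proposition}

Next, small uncertainty gives a sub-Gaussian error bound for each fixed $\theta$. The maximization over the personalized part requires no union bound. The proof is in Appendix \ref{app:cert}.

\begin{proposition}\label{p:cert}
Suppose Assumption \ref{as:ret} holds. Fix an agent $i$, a parameter $\theta$, and $n,z\ge1$. With probability at least $1-3SA(1+\log_2n)e^{-z}$, every profile with entries at most $n$ satisfies
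$$|\widehat F^m(\theta)-F_i(\theta)|\le25\sqrt{zW^m(s_\circ)}.$$
\end{proposition}

These two propositions yield the upper bound, proved in Appendix \ref{app:upper}.

\begin{theorem}[Global Optimality of \msp]\label{t:upper}
Suppose Assumption \ref{as:ret} holds, and let $\epsilon,\delta\in(0,1)$. For arbitrary kernels $P^1,\dots,P^N$, \msp\ uses
$$\tO\Big(\frac{((d+1)S+NS_p)A}{\epsilon^2}\Big)$$
episodes, where $\tO$ hides powers of $\iota$. With probability at least $1-\delta$, it returns a feasible solution of \eqref{eq:prob} with value at least $J^*-\epsilon$.
\end{theorem}

We now turn to lower bounds in the tabular case. Call a learner {\it successful} if, on every instance, its output policies have average value at least $J^*-\epsilon$ with probability at least $3/4$. Let $T_{\rm free}$ be the smallest episode budget of a successful learner. Let $T_{\rm con}$ be the smallest budget when the output policies, which may be randomized, must agree on the shared states. Both quantities are taken in the worst case over the placement of the $S_s$ shared states. The next result is proved in Appendix \ref{app:lower}.

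\begin{proposition}\label{p:lower}
{\rm(a)} If $S_s\ge33$ and $\epsilon\le1/160$, then
$$T_{\rm free}\ge\frac{cA}{\epsilon^2}\Big(NS_p+\min\Big\{N,\frac{S_s}{\log^2S_s}\Big\}\frac{S_s}{\log S_s}\Big).$$
This holds even on instances where some feasible solution gives every agent its unconstrained optimal value.

{\rm(b)} If $N\ge2$, $S_s\ge C\log^3(SA)$ and $\epsilon\le c/\log S$, then
$T_{\rm con}\ge cS_sSA/(\epsilon^2\log S)$.
\end{proposition}

Together these bounds give the main result.

\begin{theorem}[Minimax Cost of Partial Personalization]\label{t:main}
Let $N\ge2$, $S_s\ge C\log^3(SA)$ and $\epsilon\le c/\log S$. Then
$$T_{\rm con}=\tT\Big(\frac{(S_sS+NS_p)A}{\epsilon^2}\Big),\qquad
T_{\rm free}=\tT\Big(\frac{(\min\{N,S_s\}S_s+NS_p)A}{\epsilon^2}\Big).$$
\end{theorem}

\begin{proof}
The lower bounds follow from Proposition \ref{p:lower} and $T_{\rm con}\ge T_{\rm free}$. Theorem \ref{t:upper} with $d=S_s\log A$ gives the upper bound on $T_{\rm con}$. It also gives the bound on $T_{\rm free}$ when $N>S_s>S_p$. In the other cases, run step 3 of \msp\ with every state treated as personalized. This costs $\tO(NSA/\epsilon^2)$, and in these cases $NS\le2(\min\{N,S_s\}S_s+NS_p)$.
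\end{proof}

The formula for $T_{\rm con}$ assigns a price to each state. A personalized state costs $NA/\epsilon^2$ episodes, and a shared state costs $SA/\epsilon^2$. The cost of a shared state is indeed divided among all agents, as anticipated in \cite{zeng}, but it is $S$ times larger than for a single agent. In particular, finding the best common policy for two agents can take $\widetilde\Omega(S)$ times more episodes than solving their tasks separately.

The formula for $T_{\rm free}$ shows that the threshold remains when the constraint on the output is dropped. Even the promise of a common optimal policy gives no worst-case saving, beyond logarithmic factors, while $N\le S_s$.

Finally, the upper bound extends to rewards for coordination. Let $\phi(x)\in\mathbb R_+^q$ be known features whose $\ell_1$ norms sum to at most $1$ along every possible path. Let $\mu(\pi)$ be the expected sum of the features in an episode, averaged over the agents.

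\begin{corollary}[Coordination Rewards]\label{cor}
In the tabular case, add $\Phi(\mu(\pi))$ to the objective, where $\Phi:\mathbb R^q\to\mathbb R$ is known, convex, nondecreasing in each coordinate and $1$-Lipschitz in $\ell_1$. An $\epsilon$-optimal feasible solution can be found with probability at least $1-\delta$ from $\tO(((S_s+q)S+NS_p)A/\epsilon^2)$ episodes.
\end{corollary}

The proof, in Appendix \ref{app:upper}, treats a subgradient of $\Phi$ as one more shared parameter. For example, take one personalized state, let $\phi(a)$ be the $a$-th unit vector, and let $\Phi(\mu)=\|\mu\|_2^2/2$ on the simplex. Up to scaling and an $\mathcal O(1/N)$ term, this is the reward for matching actions in the coordination game of \cite{zeng}.

\section{Conclusion}

We determined the sample complexity of globally optimal learning with partially personalized policies, up to logarithmic factors, for agents with arbitrary local dynamics. The result identifies the number of agents at which sharing begins to save samples.

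The guarantees are statistical. Step 2 of \msp\ searches over $\mathcal T$ and can take exponential time. They also count total episodes, and the load is uneven: the most accurate jobs take about $SA/\epsilon^2$ episodes each. The optimal cost under equal loads remains open.

\appendix

\section{Auxiliary Lemmas}

\begin{lemma}[Bernstein's inequality; {\cite[Theorem 1]{audibert}}]\label{l:bern}
Let $\widehat P$ be the empirical distribution of $m$ independent samples from $P$, let $g$ take values in $[0,2]$, and let $z>0$. Then
\begin{align}
\PP\Big[(\widehat P-P)g>\sqrt{2z\Var_Pg/m}+2z/m\Big]&\le e^{-z},\label{eq:b1}\\
\PP\Big[|(\widehat P-P)g|>\sqrt{2z\Var_{\widehat P}g/m}+6z/m\Big]&\le3e^{-z}.\label{eq:b2}
\end{align}
\end{lemma}

\begin{lemma}[{\cite[Lemma 1]{cai}}, with Bernstein's bound on polynomial approximation of $|t|$]\label{l:mom}
There is $c_0>0$ with the following property. For every even $L\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose first $L$ moments agree and for which $\int|t|\,d\nu_1-\int|t|\,d\nu_0\ge c_0/L$.
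\end{lemma}

The next lemma is a version of the total-variance argument of \cite{azar}.

\begin{lemma}\label{l:var}
Let a kernel $Q$ and a reward $r$ satisfy Assumption \ref{as:ret}. Let $\pi$ be a Markov policy with value $V^\pi$ under $Q$, and let $f$ map states to $[0,1]$. Given numbers $\beta_x\ge0$, put
$$g_x(o)=r(x,o)+f(s'(o)),\qquad e_x=\sqrt{\beta_x\Var_{Q_x}g_x}+\beta_x,\qquad B=\EE_{Q,\pi}\sum_t\beta_{x_t}.$$
\begin{enumerate}
\item[\rm(a)] If $f(s)\le\sum_a\pi(a|s)(Q_xg_x+e_x)$ for all $s$, then $f(s_\circ)-V^\pi\le4\sqrt B+6B$. If also $r=0$, then $f(s_\circ)\le6B$.
\item[\rm(b)] If $f(s)\ge\sum_a\pi(a|s)(Q_xg_x-e_x)$ for all $s$, then $V^\pi-f(s_\circ)\le4\sqrt B+6B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E=\EE\sum_te_{x_t}$ and $\Sigma=\EE\sum_t\Var_{Q_{x_t}}g_{x_t}$. By telescoping, each quantity to be bounded is at most $E$. By Cauchy--Schwarz, $E\le\sqrt{B\Sigma}+B$.

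Let $U_t\in[0,2]$ be $f(s_t)$ plus the reward collected before step $t$. Let $\EE_t$ condition on the history up to $s_t$. In case (a), we have $\EE_t[U_{t+1}-U_t]\ge-\EE_te_{x_t}$, and hence
$$\EE_tU_{t+1}^2-U_t^2=\EE_t(U_{t+1}-U_t)^2+2U_t\EE_t[U_{t+1}-U_t]\ge\EE_t\big[\Var_{Q_{x_t}}g_{x_t}-4e_{x_t}\big].$$
In case (b), the same inequality holds with $2-U_t$ in place of $U_t$. Summing over $t$ gives $\Sigma\le4+4E$ in both cases. Therefore
$$E\le2\sqrt B+2\sqrt{BE}+B\le2\sqrt B+3B+E/2,$$
so $E\le4\sqrt B+6B$. In case (a) with $r=0$, the final value of $U_t$ is $0$. Then $\Sigma\le4E$, and the term in $\sqrt B$ disappears.
\end{proof}

In the proofs below, each pair $x$ has an independent infinite {\it tape} of samples from $P_x$. The $t$-th visit to $x$ reads the $t$-th entry. This does not change the law of a run, and it defines $\widehat P^m$ for all profiles at once.

\section{Proof of Proposition \ref{p:explore}}\label{app:explore}

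\begin{proof}
{\bf Step 1: concentration along every schedule.}
A {\it schedule} lists the pairs in the order in which their profile entries increase. In $n$ episodes its length is at most $T=\lceil SA(1+\log_2n)\rceil$. So there are at most $(SA+1)^T$ schedules, and the prefixes of each schedule define at most $T+1$ profiles.

Fix a schedule and a pair $x=(s,a)$. For every profile $m$ of the schedule with $m_x\ge1$, consider the two functions
$$g(o)=W^m(s'(o))\qquad\text{and}\qquad g(o)=r(x,o)+\widehat V^m(s'(o)).$$
They take values in $[0,2]$ and depend only on the tapes of states later than $s$. Let $Z_x$ be the least $z\ge1$ such that
$$(\widehat P^m_x-P_x)g\le\sqrt{2z\Var_{P_x}g/m_x}+2z/m_x$$
for all these choices of $(m,g)$. There are at most $R=2(T+1)$ choices.

Reveal the tapes one at a time in reverse order of the states. Then $Z_x$ is determined once the tape of $x$ is revealed. Given the previously revealed tapes, \eqref{eq:b1} shows that $Z_x>z$ has probability at most $Re^{-z}$ for $z\ge1$. So the conditional mean of $e^{Z_x/2}$ is at most $e^{1/2}+R\le2R$, and
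$$\EE\exp\Big(\frac12\sum_xZ_x\Big)\le(2R)^{SA}.$$
By Markov's inequality and a union bound, with probability at least $1-\delta/2$ every schedule satisfies
\begin{equation}\label{eq:Z}
\sum_xZ_x\le2SA\log(2R)+2T\log(SA+1)+2\log(2/\delta)\le CSA\ell^2.
\end{equation}

{\bf Step 2: visit counts.}
Let $p_k(x)$ be the probability that episode $k$ visits $x$, given the earlier episodes. For fixed $x$, let $\xi_k\in[0,1]$ be the indicator of this visit divided by $\max\{m^k_x,1\}$. Each value of $m^k_x$ contributes at most $1$ to $\sum_k\xi_k$, so this sum is at most $2+\log_2n$.

Every random variable $\xi\in[0,1]$ satisfies $\EE e^{-\xi}\le e^{-\EE\xi/2}$. Hence the partial products of $\exp(\frac12\EE[\xi_k\mid\text{past}]-\xi_k)$ form a supermartingale. With probability at least $1-\delta/2$, it follows that for all $x$,
\begin{equation}\label{eq:visits}
\sum_{k=1}^n\frac{p_k(x)}{\max\{m^k_x,1\}}\le2(2+\log_2n)+2\log(2SA/\delta)\le C\ell.
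\end{equation}

{\bf Step 3: summation.}
Fix a realization on which both events hold, and take the numbers $Z_x$ of the realized schedule. Put
$$\beta_{k,x}=\frac{3Z_x}{\max\{m^k_x,1\}},\qquad B_k=2\sum_xp_k(x)\beta_{k,x}.$$
By \eqref{eq:Z} and \eqref{eq:visits}, $\sum_kB_k\le CSA\ell^3$. Each of the two policies of episode $k$ is chosen with probability $1/2$. So for either policy, the quantity $B$ in Lemma \ref{l:var}, with $Q=P$ and $\beta_x=\beta_{k,x}$, is at most $B_k$.

For $f=W_k$ and zero reward, every pair satisfies $W_k(x)\le P_xg_x+e_x$. If $m_x^k\ge1$, this follows from \eqref{eq:W} and the definition of $Z_x$. Otherwise it follows from $\beta_{k,x}\ge1$. Lemma \ref{l:var}(a), applied to the policy that maximizes $W_k$, gives $W_k(s_\circ)\le6B_k$.

For $f=\widehat V_k$ and reward $r$, every pair satisfies $\widetilde P^{m^k}_xg_x\le P_xg_x+e_x$. At uncut pairs this follows from the definition of $Z_x$, and at cut pairs the left side is zero. Lemma \ref{l:var}(a) gives $\widehat V_k(s_\circ)-V^{\widehat\pi_k}\le4\sqrt{B_k}+6B_k$. Summing over $k$ and using Cauchy--Schwarz proves both claims.
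\end{proof}

\section{Proof of Proposition \ref{p:cert}}\label{app:cert}

\begin{proof}
Let $f$ be the optimal value function under $P=P^i$ and $r_\theta$ among policies that follow $\pi_\theta$ at shared states. It does not depend on the data, and $f(s_\circ)=F_i(\theta)$. Put $g_x(o)=r_\theta(x,o)+f(s'(o))$. Apply \eqref{eq:b2} to every pair and every power of two up to $n$. With the stated probability, none of these deviations occurs.

On this event, fix any profile $m$ with entries at most $n$. Let $b_x=1$ at cut pairs and $b_x=1/m_x$ elsewhere. Then $W^m(x)=b_x+\widetilde P^m_xW^m$ for all $x$. By backward induction, every policy satisfies
$$\EE_{\widetilde P^m,\pi}\sum_tb_{x_t}\le W^m(s_\circ).$$
Use Lemma \ref{l:var} with $Q=\widetilde P^m$ and $\beta_x=6zb_x$. Then $B\le\bar B:=6zW^m(s_\circ)$ for every policy. Moreover $|(Q_x-P_x)g_x|\le e_x$ for all $x$. This follows from \eqref{eq:b2} at uncut pairs and from $\beta_x\ge2$ at cut pairs.

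Every feasible policy satisfies $f(s)\ge\sum_a\pi(a|s)P_xg_x$ for all $s$, and a feasible policy that is greedy for $f$ attains equality. Apply part (a) to that policy, and part (b) to the best feasible policy in $Q$. We obtain
$$|\widehat F^m(\theta)-F_i(\theta)|\le\min\big\{1,\,4\sqrt{\bar B}+6\bar B\big\}\le10\sqrt{\bar B}\le25\sqrt{zW^m(s_\circ)}.$$
\end{proof}

\section{Proofs of Theorem \ref{t:upper} and Corollary \ref{cor}}\label{app:upper}

\begin{proof}[Proof of Theorem \ref{t:upper}]
For large $C_0$, the number $\iota$ exceeds any given absolute constant. Also $\Lambda$, $\log(N/\delta)$ and the logarithms of all job and episode counts are at most $\iota/10$.

{\bf Step 1: cost.}
The jobs use $\sum_jK_jn_j=\mathcal O(\iota^8(d+\iota)SA/\epsilon^2)$ episodes. Personalization uses $\mathcal O(\iota^5NS_pA/\epsilon^2)$ episodes.

{\bf Step 2: existence of the models.}
Apply Proposition \ref{p:explore} with $n=n_j$ and failure probability $e^{-\iota/2}$. It gives
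$$\min_{k\le n_j}W_k(s_\circ)\le CSA\iota^3/n_j\le4^{-j}.$$
By a union bound, all required models exist with probability at least $1-\delta/4$.

For the analysis, set $Y_j(\theta)=F_I(\theta)$ whenever the level-$j$ model does not exist, where $I$ is the agent of the job. This changes nothing on the event just described. The jobs remain independent. Since \loc\ does not depend on its running time, $Y_j$ has the same law in jobs of levels $j$ and $j+1$.

{\bf Step 3: the shared part.}
Fix $\theta$. For $j\ge1$ and $z\ge1$, Proposition \ref{p:cert} gives
$$\PP\big[|Y_j(\theta)-F_I(\theta)|>25\cdot2^{-j}\sqrt z\big]\le e^{\iota-z}.$$
Hence $Y_j(\theta)-F_I(\theta)$ has sub-Gaussian norm at most $C2^{-j}\sqrt\iota$. This also holds for $j=0$, where the difference is bounded by $1$.

Let $G(\theta)=\sum_jD_j(\theta)$. The expectations telescope to $\EE G(\theta)=\EE Y_\Lambda(\theta)$. Since $\EE F_I=\bar F$,
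$$|\EE G(\theta)-\bar F(\theta)|\le C2^{-\Lambda}\sqrt\iota\le\epsilon/8.$$
Both estimates in a job concern the same agent. So $Y_j-Y_{j-1}$ also has sub-Gaussian norm at most $C2^{-j}\sqrt\iota$. By independence, $G(\theta)-\EE G(\theta)$ is sub-Gaussian with variance proxy at most
$$\sum_{j=1}^\Lambda\frac{C4^{-j}\iota}{K_j}\le\frac{C\epsilon^2}{\iota(d+\iota)}.$$
Its absolute value therefore exceeds $\epsilon/8$ with probability at most $e^{-d}\delta/4$. A union bound gives $\max_\theta|G(\theta)-\bar F(\theta)|\le\epsilon/4$ with probability at least $1-\delta/4$. On this event and that of Step 2, $c(\widehat\theta)+\bar F(\widehat\theta)\ge J^*-\epsilon/2$.

{\bf Step 4: the personalized parts.}
Suppose $S_p\ge1$. Condition on $\widehat\theta$ and consider the $n$ episodes of \loc\ run by agent $i$ in its induced MDP. Proposition \ref{p:cert}, with no shared states and $z=\iota$, gives for all $k\le n$
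$$0\le F_i(\widehat\theta)-V^{\widehat\pi_k}\le25\sqrt{\iota W_k(s_\circ)}+\widehat V_k(s_\circ)-V^{\widehat\pi_k}.$$
By Proposition \ref{p:explore} and Jensen's inequality, the average of the right side is at most $C\epsilon/\sqrt\iota\le\epsilon/8$. So at least half of the policies $\widehat\pi_k$ are $\epsilon/4$-optimal. One of them is drawn, except with probability $2^{-\iota}$. By Hoeffding's inequality, all tests are accurate to within $\epsilon/8$, so the selected policy is $\epsilon/2$-optimal.

Each of the four probabilistic statements in this step fails with probability at most $e^{-\iota/2}$. Since $4Ne^{-\iota/2}\le\delta/2$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $\mathcal M=\{\mu\ge0:\|\mu\|_1\le1\}$ and $\Phi^*(\lambda)=\max_{\mu\in\mathcal M}\{\lambda^T\mu-\Phi(\mu)\}$. For $\mu\in\mathcal M$,
$$\lambda^T\mu-\Phi^*(\lambda)\le\Phi(\mu),$$
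with equality when $\lambda$ is a subgradient at $\mu$. Subgradients lie in $[0,1]^q$, and the left side is $2$-Lipschitz in $\lambda$ for the $\ell_\infty$ norm. So maximizing it over a grid of mesh $\epsilon/4$ recovers $\Phi(\mu)$ to within $\epsilon/2$.

Apply Theorem \ref{t:upper} with accuracy $\epsilon/4$ to the parameter $(\theta,\lambda)$, where $\lambda$ ranges over the grid. Use the reward $(r+\lambda^T\phi)/2$ and the offset $-\Phi^*(\lambda)/2$. Here $d=S_s\log A+\mathcal O(q\log(2/\epsilon))$. The original objective at the output is at least twice the new one, so it is within $\epsilon$ of the optimum.
\end{proof}

\section{Proof of Proposition \ref{p:lower}}\label{app:lower}

Both constructions use complete binary trees of states with known deterministic transitions. At an internal node, action $1$ goes left and all other actions go right. An {\it arm} is a pair consisting of a leaf and an action. Any $S'\ge1$ states contain such a tree with at least $S'/4$ leaves. Unused states end the episode with zero reward. It suffices to find a random instance on which the learner fails with probability greater than $1/4$.

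\begin{lemma}\label{l:sum}
Let $\epsilon\le1/160$ and $\Delta=40\epsilon$. Divide the agents into $K$ groups, each of size at least $N/(2K)$. In group $i$, every arm ends the episode with a Bernoulli reward. Its mean is $1/2+\Delta$ for one arm $j_i$ and $1/2$ for the others. Suppose $(j_1,\dots,j_K)$ is random, and that each $j_i$, given the others, is uniform on a set of at least $M\ge2$ arms. Then obtaining average value at least $1/2+\Delta-\epsilon$ with probability $3/4$ requires $cKM/\epsilon^2$ episodes.
\end{lemma}

\begin{proof}
Let $w_i$ be the output distribution over arms, averaged over group $i$. Call the group {\it solved} if $w_i(j_i)>1/2$. Each unsolved group reduces the average value by at least $\Delta/(4K)=10\epsilon/K$. So the stated guarantee implies that the expected number of solved groups is at least $\frac34\cdot\frac9{10}K>0.6K$.

Put $t_0=M/(600\Delta^2)$, and suppose the budget is at most $Kt_0/20$. Then at most $K/20$ groups receive more than $t_0$ episodes. Fix $i$ and condition on the other hidden arms. Stop the experiment if group $i$ is about to exceed $t_0$ episodes. Let $E_j$ be the event that the learner finishes without being stopped and that $w_i(j)>1/2$. These events are disjoint.

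Let $\PP_j$ be the law of the stopped experiment when $j_i=j$. Let $\PP_0$ be its law when all arms of group $i$ have mean $1/2$. If $T_j$ counts the pulls of arm $j$ in this group, then ${\rm KL}(\PP_0\|\PP_j)\le3\Delta^2\EE_0T_j$. By the inequalities of Pinsker and Jensen, the average of $\PP_j(E_j)$ over the possible values of $j_i$ is at most
$$\frac1M+\sqrt{\frac{3\Delta^2t_0}{2M}}\le0.55.$$
The expected number of solved groups is thus at most $0.55K+K/20=0.6K$, a contradiction.
\end{proof}

\begin{proof}[Proof of part {\rm(a)}]
It suffices to prove the two terms separately. If $S_p\ge1$, build a tree on the personalized states and give each agent an independent uniform hidden arm. Lemma \ref{l:sum} with $K=N$ gives $cNS_pA/\epsilon^2$.

For the second term, let $h$ be the largest integer with $1+h2^{h-1}\le S_s$, and put $n=2^{h-1}$. Then $h\ge4$ and $n\ge cS_s/\log S_s$. Arrange shared states into a start state and $h$ layers of $n$ states each. Divide the agents as evenly as possible into $K=\min\{N,\lfloor n/(2h)\rfloor\}$ groups, numbered from $0$.

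Split layer $t\in\{1,\dots,h\}$ into $2^{h-t}$ blocks of $2^{t-1}$ states. Group $i$ has a tree whose $t$-th level occupies block number $i\bmod2^{h-t}$ of layer $t$. The start state sends each agent to the root of its tree. Each tree has $nA$ arms.

Call a tuple $(j_i)$ {\it compatible} if its root-to-leaf paths use pairwise disjoint states. Fix any paths for the groups other than $i$. At most $K/2^{h-t}$ of them use the block of group $i$ in layer $t$. Each such path occupies one state of the block, which excludes a fraction $2^{1-t}$ of the arms of group $i$. The total excluded fraction is at most
$$\sum_{t=1}^h\frac K{2^{h-t}}\,2^{1-t}=\frac{hK}n\le\frac12.$$
In particular, compatible tuples can be built greedily. Choose one uniformly at random. Given the others, each $j_i$ is uniform on at least $nA/2$ arms.

Because the paths are disjoint, one shared deterministic policy follows all of them. It gives every agent its optimal value $1/2+\Delta$. Lemma \ref{l:sum} now gives the bound $cKnA/\epsilon^2$, which is the second term.
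\end{proof}

\begin{proof}[Proof of part {\rm(b)}]
{\bf Step 1: the instance.}
Let $n=\lfloor S_s/4\rfloor$. Reserve $2n$ shared {\it target} states $(y,\pm)$ for $1\le y\le n$. The other states contain a tree rooted at $s_\circ$ with $M\ge SA/8$ arms. There are two types of agents, with $\lfloor N/2\rfloor$ of each type. Any remaining agent has zero reward.

For the first type, arm $j$ leads to $(y,\pm)$ with probability $(1\pm u_{j,y})/(2n)$. At a target state, action $1$ pays $1$ and all other actions pay $0$. For the second type, the start state leads to a uniform target state, where action $1$ pays $0$ and all other actions pay $1$. Episodes end after the target state.

Let $p(y,\pm)$ be the shared probability of action $1$. Let $w$ be the distribution over arms, averaged over the first type. With $\kappa=\lfloor N/2\rfloor/N\ge1/3$, the average value is
$$\kappa\Big(1+\sum_j\frac{w_j}{2n}\sum_yu_{j,y}\big(p(y,+)-p(y,-)\big)\Big).$$
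Put $v_j=\frac1n\sum_y|u_{j,y}|$. Then $J^*=\kappa(1+\frac12\max_jv_j)$, and the loss of any feasible output is at least
\begin{equation}\label{eq:loss}
\frac16\Big(\max_jv_j-\sum_jw_jv_j\Big).
\end{equation}

Let $L$ be the least even integer with $2^L\ge40n$, and put $\rho=25\epsilon L/c_0$. The hypothesis on $\epsilon$ gives $\rho\le1/10$. Under $\PP_0$, all ratios $u_{j,y}/\rho$ are independent with the law $\nu_0$ of Lemma \ref{l:mom}. Under $\PP_j$, those of arm $j$ have law $\nu_1$ instead.

Under $\PP_j$, the mean of $v_j$ exceeds that of every other $v_k$ by at least $25\epsilon$. By Hoeffding's inequality, all $v_k$ lie within $25\epsilon/4$ of their means, except with probability at most
$$2M\exp\big(-nc_0^2/(8L^2)\big)\le0.05.$$
Here we used $S_s\ge C\log^3(SA)$. On this event, \eqref{eq:loss} shows that an output with $w_j\le1/2$ loses at least $25\epsilon/24>\epsilon$.

{\bf Step 2: one arm is hard to classify.}
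Put $b=\lfloor L/(4e\rho^2)\rfloor$, so that $b\ge6L$. Consider $b$ signs $\xi_1,\dots,\xi_b$ that are independent with mean $u$, given $u$. Their conditional density with respect to uniform signs is $\prod_l(1+u\xi_l)$. Expand this product and average over each of the two laws of $u$. Terms of degree at most $L$ agree. By orthogonality, the squared $L^2$ distance between the two mixture densities is at most
$$4\sum_{k>L}\binom bk\rho^{2k}\le4\sum_{k>L}\Big(\frac{eb\rho^2}k\Big)^k\le\frac43\,4^{-L}.$$
So their total variation distance is at most $2^{-L}$.

A pull of arm $j$ selects a uniform index $y$ and reads the next sign for $(j,y)$. Under $\PP_0$ and $\PP_j$, the first $b$ signs for all $n$ indices can be coupled to agree, except with probability $n2^{-L}\le1/40$. Let $t_0=\lfloor nb/2\rfloor$. By Chernoff's inequality, the first $t_0$ pulls select some index more than $b$ times with probability at most $ne^{-b/6}\le1/40$. The two laws of these $t_0$ outcomes are therefore within $0.05$ in total variation.

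{\bf Step 3: some arm is neglected.}
Suppose the budget is at most $Mt_0/20$, and let $T_j$ count all pulls of arm $j$. At most $M/20$ arms have $T_j>t_0$, and at most one has $w_j>1/2$. Since $M\ge20$, some $j$ satisfies
$$\PP_0[T_j\le t_0,\ w_j\le1/2]\ge0.9.$$
This event depends on arm $j$ only through its first $t_0$ outcomes. All other randomness is independent of those outcomes and has the same law under $\PP_0$ and $\PP_j$. By Step 2, the event has probability at least $0.85$ under $\PP_j$. By Step 1, the learner then fails with probability at least $0.8$. Hence
$$T_{\rm con}\ge\frac{Mt_0}{20}\ge\frac{cMnL}{\rho^2}\ge\frac{cS_sSA}{\epsilon^2\log S}.$$
\end{proof}

\end{document}
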